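# A Short Proof of Finite Convergence for an Extreme Point Algorithm for Mathematical Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Zhang and Liu that their extreme point algorithm reaches a locally optimal solution of a mathematical program with linear complementarity constraints in finitely many iterations. The setting is theirs: the objective is convex and continuously differentiable, the program is solvable, and every face of the relaxed feasible region has an extreme point. As the algorithm presupposes, the subproblems it meets must have minimizers; an example shows that this tacit condition cannot be dropped. The proof uses no representation theorem for polyhedra.

**Key words:** Mathematical programs with equilibrium constraints, Linear complementarity, Extreme point, Finite convergence

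## 1. Introduction

A mathematical program with linear complementarity constraints (MPLCC) is one of the basic models of optimization under equilibrium constraints [6]. Its feasible set is a union of faces of a polyhedron, and many of these faces may meet at one point. Local optimality is therefore difficult to recognize, even for a convex objective.

Several kinds of methods exploit this structure. Vicente, Savard and Júdice [11] used pivoting and descent steps for quadratic bilevel programs. Piecewise sequential quadratic programming [6, 7], active set methods [4, 13] and randomized branch methods [5] solve subproblems on selected pieces of the feasible set. The algorithm of Zhang and Liu [12] inspects only the extreme directions of the polyhedron and the neighbors of a single extreme point, which need not be the current iterate. Their main result [12, Theorem 4.1] says that it finds a locally optimal solution in finitely many iterations.

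The only earlier proof of this theorem known to us is the original one. It first reduces local optimality to optimality on faces by a subsequence argument. It then expands a competing point along the edges at the chosen extreme point, using a lemma stated without proof in [12, Appendix]. Two cases arise, according to the sum of the coefficients. In the second, the iterate is also expanded in extreme points, and the two expansions are combined. Unbounded polyhedra form a third case, treated by decomposition into a polytope and a cone.

In this paper, we prove the theorem without any of these expansions. At an iterate $z_k$, the chosen extreme point $v_k$ satisfies
$$\nabla F(z_k)^T(v_k-z_k)=0,$$
where $F$ is the objective. A better feasible point near $z_k$ therefore improves the linearized objective at $v_k$ as well. This gives one descending edge at $v_k$, and that edge prevents the algorithm from stopping.

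The existence of a descending edge is the classical principle behind the simplex method [1]. We prove it directly, by making as many constraints active as possible. This device is also classical: it is used to construct optimal vertices [2, Lemma 4.4] and vectors of minimal support [8, 9]. The counting argument for termination is that of [12]. Our contribution is the direct reduction of the theorem to a single edge.

Section 2 fixes the notation, and Section 3 recalls the algorithm. Section 4 contains the proof. Section 5 gives some concluding remarks.

## 2. Preliminaries

With $z=(x,y)\in R^{n+m}$, the problem MPLCC is
$$
\begin{aligned}
\min_{x,y}\quad & F(x,y)\\
\text{s.t.}\quad & A_1x+B_1y\leqslant b_1,\quad A_2x+B_2y\leqslant b_2,\quad y\geqslant 0,\\
& y^T(b_2-A_2x-B_2y)=0,
\end{aligned}
$$
where $F:R^{n+m}\to R$ is convex and continuously differentiable. Let $\mathcal F$ be its feasible set. Collect all the linear inequalities into one system $Gz\leqslant b$, and put $D=\{z\mid Gz\leqslant b\}$.

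For a set $K$ of row indices, $G_K$ and $b_K$ denote the corresponding rows. The *faces* of $D$ are the nonempty sets of the form
$$D_K=\{z\in D\mid G_Kz=b_K\}$$
(see [10, Section 8.3]), so there are finitely many. For $z\in D$, let $I(z)=\{i\mid G_iz=b_i\}$. The smallest face containing $z$ is then $S(z)=D_{I(z)}$. A face containing the midpoint of two points of $D$ contains both points. In particular, an extreme point of a face is an extreme point of $D$.

For an extreme point $v$ of $D$, let $A(v)$ be the set of *adjacent* extreme points, that is, those $w\ne v$ for which the segment $[v,w]$ is a face. Let $L(D)$ be the set of unit *extreme directions* of $D$. These are the unit vectors $d$ with $Gd\leqslant0$ such that, whenever $d=d'+d''$ with $Gd'\leqslant 0$ and $Gd''\leqslant0$, both summands are nonnegative multiples of $d$. The sets $A(v)$ and $L(D)$ are finite, because an extreme point is determined by its active rows and a unit extreme direction by the rows that vanish on it.

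We keep the standing assumption of [12].

ASSUMPTION 2.1. MPLCC attains its minimum, and every face of $D$ has an extreme point.

The following facts come straight from the definitions. The first is the description of $\mathcal F$ as a union of faces, which [12] quotes from [7].

LEMMA 2.1.

(i) *If $q\in\mathcal F$, then $S(q)\subseteq\mathcal F$.*

(ii) *If $z\in D$ and $G_{I(z)}h=0$, then $z\pm th\in S(z)$ for all small $t>0$. In particular, $h=0$ if $z$ is an extreme point.*

*Proof.* (i) A point of $D$ is feasible exactly when, for each $j$, at least one of the inequalities $y_j\geqslant0$ and $(A_2x+B_2y)_j\leqslant (b_2)_j$ is active. Every inequality active at $q$ is active throughout $S(q)$.

(ii) The active inequalities stay active, and the others stay strict for small $t$. □

## 3. The Extreme Point Algorithm for MPLCC

We restate Algorithm 3.1 of [12]. Its two search loops are written in compact form, with the original step numbers.

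ALGORITHM 3.1 [12].

**Step 0.** Start from a point $z_0\in\mathcal F$ that minimizes $F$ on $S(z_0)$. Put $k=0$.

**Step 1.** Pick an extreme point $v_k$ of $S(z_k)$.

**Steps 2–6.** Examine the points $w\in A(v_k)\cap\mathcal F$ one at a time. If $F(w)<F(z_k)$, put $z_{k+1}=w$, increase $k$ by one and return to Step 1 (this move is Step 4). Otherwise, go to Step 12 if
$$\nabla F(z_k)^T(w-z_k)<0\quad\text{and}\quad \tfrac12(z_k+w)\in\mathcal F, \tag{3.1}$$
and discard $w$ if (3.1) fails.

**Steps 7–11.** Once every $w$ has been discarded, examine the directions $d\in L(D)$. Go to Step 12 as soon as
$$\nabla F(z_k)^Td<0\quad\text{and}\quad z_k+\lambda d\in\mathcal F\ \text{ for all }\lambda\geqslant0. \tag{3.2}$$
If no direction satisfies (3.2), stop.

**Step 12.** Select a face $T\subseteq\mathcal F$ that contains $z_k$ and $w$ in case (3.1), or contains $z_k+d$ in case (3.2). Take a minimizer of $F$ on $T$ as $z_{k+1}$, increase $k$ by one and return to Step 1.

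The choices in Steps 0 and 1 are possible by Assumption 2.1. A face for Step 12 always exists: by Lemma 2.1(i), one may take $S(\frac12(z_k+w))$ or $S(z_k+d)$, respectively.

Step 12 also presupposes that $F$ attains its minimum on the selected face. This is taken for granted in [12], both in the algorithm and in its analysis. It holds if $\{z\in\mathcal F\mid F(z)\leqslant F(z_0)\}$ is bounded. Under Assumption 2.1 it also holds for quadratic $F$, since a quadratic function bounded below on a nonempty polyhedron attains its infimum there [3]. In general, however, the algorithm is undefined without this condition.

EXAMPLE 3.1. Write $t_+=\max\{t,0\}$ and consider
$$
\begin{aligned}
\min_{x,y}\quad & (e^{-x}-y)_+^2+(2y-x)_+^2\\
\text{s.t.}\quad & x\geqslant0,\quad 0\leqslant y\leqslant1,\quad y(1-y)=0.
\end{aligned}
$$
The objective is convex and continuously differentiable. Assumption 2.1 holds, with optimal solution $(2,1)$. Start at $z_0=(0,0)$. The only adjacent extreme point, $(0,1)$, is discarded, because its value is larger and the midpoint $(0,\frac12)$ is infeasible. The direction $(1,0)$ satisfies (3.2), and Step 12 must select $T=\{(x,0)\mid x\geqslant0\}$. On this face the objective equals $e^{-2x}$ and has no minimizer.

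## 4. Finite Convergence

We begin with the descending edge.

LEMMA 4.1. *Let $v$ be an extreme point of $D$, let $q\in D$ satisfy $I(q)\subseteq I(v)$, and let $g$ be a vector with $g^T(q-v)<0$. Then there is a vector $d$ with $g^Td<0$ and $G_{I(q)}d=0$ such that $v+d\in A(v)$ or $d\in L(D)$.*

*Proof.* Put $I=I(v)$. The system
$$g^Td<0,\qquad G_{I(q)}d=0,\qquad G_Id\leqslant0 \tag{4.1}$$
has the solution $q-v$. Choose a solution $d$ for which $K=\{i\in I\mid G_id=0\}$ is as large as possible. We claim that
$$\ker G_K=\operatorname{span}\{d\}. \tag{4.2}$$

Otherwise the kernel has dimension at least two, so it contains some $h\neq0$ with $g^Th=0$. By Lemma 2.1(ii), $G_Ih\ne0$. After changing the sign of $h$ if necessary, $G_Ih$ has a positive entry. Take the largest $t\geqslant0$ with $G_I(d+th)\leqslant0$. Then $d+th$ solves (4.1) and annihilates the rows in $K$ and at least one further row in $I$. This contradicts the choice of $d$.

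By (4.2), the face $D_K$ is the intersection of $D$ with the line $\{v+td\mid t\in R\}$. It contains $v+td$ for small $t>0$, since $G_Id\leqslant0$. As $v$ is extreme, $D_K$ is a closed segment or half-line starting at $v$.

If it is a segment, scale $d$ by a positive factor so that the other endpoint is $v+d$. Then $v+d\in A(v)$.

If it is a half-line, then $Gd\leqslant0$, and we scale $d$ to unit length. Suppose $d=d'+d''$ with $Gd'\leqslant0$ and $Gd''\leqslant0$. Since $G_Kd=0$, we have $G_Kd'=G_Kd''=0$. Thus $v+d'$ and $v+d''$ lie on the half-line $D_K$, which shows that $d\in L(D)$. □

We can now prove Theorem 4.1 of [12], with the presupposition of Step 12 made explicit.

THEOREM 4.1. *Let Assumption 2.1 hold, and consider any run of Algorithm 3.1 in which the minimizers called for in Step 12 exist. The run stops after finitely many iterations at a locally optimal solution of MPLCC.*

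*Proof. Termination.* Every iterate minimizes $F$ on a face contained in $\mathcal F$: on $S(z_0)$ in Step 0, on $\{w\}$ in Step 4, and on $T$ in Step 12.

Moreover, $F(z_{k+1})<F(z_k)$. This is the test of Step 4. In Step 12, the face $T$ contains $z_k$; in case (3.2) this holds because $z_k+d$ is the midpoint of $z_k$ and $z_k+2d$. So $T$ contains a segment leaving $z_k$ in a descent direction, and the decrease is again strict.

Hence no face is used twice, and there are finitely many iterations. Each of them examines finitely many candidates, so the algorithm stops.

*Local optimality.* Let $z=z_k$ be the last iterate, and put $v=v_k$ and $g=\nabla F(z)$. Since $z$ minimizes $F$ on some face, it minimizes $F$ on $S(z)$. Since $v\in S(z)$, Lemma 2.1(ii) gives $z\pm t(v-z)\in S(z)$ for small $t>0$. Therefore
$$g^Tv=g^Tz. \tag{4.3}$$

Consider the open neighborhood
$$U=\{q\mid G_iq<b_i\ \text{ for all } i\notin I(z)\}$$
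of $z$, and suppose that some $q\in U\cap\mathcal F$ has $F(q)<F(z)$. Then $I(q)\subseteq I(z)\subseteq I(v)$. Hence both $z$ and $v$ lie in $S(q)$, and $S(q)\subseteq\mathcal F$ by Lemma 2.1(i). By (4.3) and convexity,
$$g^T(q-v)=g^T(q-z)\leqslant F(q)-F(z)<0.$$
Let $d$ be given by Lemma 4.1, so that $g^Td<0$ and $G_{I(q)}d=0$.

If $w=v+d\in A(v)$, then $w$ and $\frac12(z+w)$ lie in $S(q)\subseteq\mathcal F$, and (4.3) gives $g^T(w-z)=g^Td<0$. So $w\in A(v)\cap\mathcal F$ satisfies (3.1) and cannot have been discarded.

If $d\in L(D)$, then $z+\lambda d\in S(q)\subseteq\mathcal F$ for all $\lambda\geqslant0$. So $d$ satisfies (3.2).

In either case the algorithm would not have stopped at $z$. Thus $z$ minimizes $F$ on $U\cap\mathcal F$. □

## 5. Conclusions

The correctness of the stopping rule in Algorithm 3.1 rests on equation (4.3) and on one maximal choice of active constraints. The proof needs no expansion of a point in extreme points or edge directions, no duality or separation theorem, and no nondegeneracy assumption. Bounded and unbounded polyhedra are handled by the same construction, which ends in either a segment or a half-line.

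The argument also gives two small refinements under the hypotheses of Theorem 4.1. First, the final iterate is optimal among the feasible points of the explicit neighborhood $U$. Second, the extreme direction produced by Lemma 4.1 is the direction of a half-line face starting at $v_k$. The theorem therefore remains true if Steps 7–11 examine only these directions instead of all of $L(D)$.
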